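\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\operatorname{rd}}

\title{Optimal Depth for Function Composition in Autoregressive Transformers:\\
A Tight Tradeoff Between Layers and Intermediate Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can compose $L$ functions with one layer if it generates the intermediate results, and with $L$ layers if it answers directly. Ramesh et al.\ gave these two constructions and conjectured that the linear gap is unavoidable. We study the question for a model with $D$ layers that generates $T$ tokens and whose attention layers output $d$ numbers of $p$ bits at each position. Attention weights may be exact real numbers and the MLPs are unrestricted. For a family $\F$ of functions, we show that:
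(1) $DTdp\approx L\log|\F|$ always suffices;
(2) for almost every large family of bijections, accuracy is exponentially small just below this threshold, provided the number of heads is at most of order $\log|\F|/(pL^3)$;
(3) for such families, if a layer carries one task token, the task is solvable exactly when $DT\ge L$, so both constructions have optimal depth; and
(4) an explicit family is solved step by step by a one-layer softmax Transformer of size polynomial in $L$, but needs $\Omega(L)$ layers in the direct format at the same dimension, precision and number of heads.
The lower bounds use no complexity-theoretic assumption.
\end{abstract}

\section{Introduction}

Language models are often better at chaining their skills when they may write down intermediate results. \citet{ramesh} isolate this effect in a synthetic task. A prompt names $L$ functions from a fixed family $\F$ of maps on a finite set $X$, then gives a point $x\in X$, and the model must apply the functions to $x$ in order. Their Theorem~C.1 solves the task with one layer in the step-by-step format. Their Theorem~C.2 solves it with $L$ layers in the direct format. (Both are written out for $L=3$.) In each construction, attention fetches one task token and an MLP with $|\F||X|$ hidden units applies it. Their Conjecture~C.3 asserts that at width $\mathrm{poly}(|\F|)$ the direct format needs a number of layers linear in $L$.

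The meaning of width matters here. If attention can move a whole table of a function, then $\lceil\log L\rceil$ layers suffice \citep{liu}. The conjecture therefore fails when $|X|\le\mathrm{poly}(|\F|)$ and every dimension may be $\mathrm{poly}(|\F|)$. The two constructions, however, only move the \emph{names} of functions. This leaves the question: \emph{if attention has room for a few tokens, and the MLPs may be as wide as we like, must a direct answer take $\Omega(L)$ layers?}

The usual communication argument gives no bound here. A query has room for all of $x$, and an attention output has room for the answer. In a two-party protocol, the holder of $x$ sends it to the holder of the task tokens and gets the answer back in one round. A proof must explain why attention cannot do the same. Our explanation is that a query acts on the prompt only through one weight per position, and all coordinates of a head share these weights. We make the following contributions.

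\begin{itemize}
\item \textbf{A construction for all depths and numbers of steps.} One head that carries $k$ task tokens solves the task with $D$ layers and $T$ generated tokens whenever $kDT\ge L$ (Theorem~\ref{thm:upper}). The constructions of \citet{ramesh} correspond to $(k,D,T)=(1,1,L)$ and $(1,L,1)$.

\item \textbf{A matching lower bound.} Our main result, Theorem~\ref{thm:lower}, shows that this tradeoff is optimal, including its leading constant, for large families and few heads. It holds on average over prompts. It covers exact softmax, hard and linear attention, arbitrary MLPs, and arbitrary intermediate tokens.

\item \textbf{A linear separation of the prompt formats.} We obtain the exact threshold $DT\ge L$ (Corollary~\ref{cor:exact}) and a separation of one layer from $\Omega(L)$ layers at polynomial model size (Corollary~\ref{cor:poly}). We also show that the theorem needs a restriction on the number of heads (Proposition~\ref{prop:heads}).
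\end{itemize}

\section{Related Work}

\paragraph{Constructions for composition.}
\citet{liu} simulate automata on $X$ in logarithmic depth, with embedding dimension $O(|X|)$. \citet{sanford24} obtain logarithmic depth for multi-hop retrieval when the functions are listed in the prompt. \citet{ravfogel} store relations in the MLP and answer multi-hop queries with embedding dimension logarithmic in the vocabulary, using either one layer per hop or chain-of-thought. They also give a capacity lower bound involving model size and embedding dimension. Our Theorem~\ref{thm:upper} is a routine interpolation between constructions of this kind. We include it to show that the lower bound is tight.

\paragraph{Lower bounds on depth and chain-of-thought.}
Many separations between direct and step-by-step inference rest on conjectures about threshold circuits \citep{merrill,li}. Unconditional bounds on the number of steps are known for one-layer models \citep{peng,sanford24} and for hard attention \citep{barcelo,amiri}. For multi-layer softmax decoders, the closest result is that of \citet{chen}. They show that a $D$-layer model needs size $n^{2^{-O(D)}}$ for a composition task of length $n$, which is informative up to $D=O(\log\log n)$. Their tokens are short and they do not restrict the number of heads separately, so their regime differs from ours. \citet{sanford23} bound the product of depth and width in a variant of attention for graphs, where the input is too large to fit in the embeddings. \citet{zubic} and \citet{kozachinskiy} treat state-space models and linear attention by using the small recurrent state of those architectures. To our knowledge, no earlier unconditional result separates the two formats by a linear number of softmax layers.

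\paragraph{Origins of the technique.}
Fixing the most popular sequence of memory accesses is a classical step in data-structure lower bounds \citep{mnsw}. \citet{miltersen} proved in this setting that evaluating a polynomial over a large field requires reading about as many cells as it has coefficients. Our explicit family is a many-track version of his problem. Counting real weight vectors through a hyperplane arrangement is also classical \citep{cover}. An attention head differs from a memory access because it mixes all positions with real coefficients before rounding. Steps~2 to~4 of our main proof deal with this difference.

\section{Formalizing compositions and resources}

All logarithms have base $2$, and $L\ge2$. Let $\F$ be a finite list of at least two maps $X\to X$, each with its own task token, and let $\kappa=\log|\F|$. For $w=(f_1,\dots,f_L)\in\F^L$ write $w(x)=f_L\circ\dots\circ f_1(x)$. The prompt is $[f_1,\dots,f_L,x]$.

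\begin{definition}[\textbf{Transformer}]\label{def:model}
A \emph{number format of precision $p$} is a set $\N\subset\R$ of at most $2^p$ numbers with a nondecreasing rounding map $\rd:\R\to\N$. Position $i$ starts in a state determined by its token and by $i$. Each of $D$ layers has at most $H$ heads. A head computes from the state at each position $j$ a value vector $v_j$ with entries in $\N$. It also computes real weights $\alpha_{i1},\dots,\alpha_{ii}$ from the states at positions $1,\dots,i$. Its output at position $i$ is
\[
\rd\Big(\sum_{j\le i}\alpha_{ij}v_j\Big),
\]
rounded entrywise. The new state at position $i$ is a function of its old state and its head outputs. The next token is a function of the final state at the last position. The \emph{value dimension} $d$ bounds the total length of the head outputs of a layer at one position.
\end{definition}

All functions in this definition are arbitrary. It allows fixed-point and floating-point formats, any position encoding, normalization or MLP, and any causal rule for the attention weights. Only values and head outputs are rounded. In a standard Transformer, $d$ is at most the embedding dimension.

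\begin{definition}[\textbf{Steps and accuracy}]
A Transformer \emph{with $T$ steps} generates $T$ tokens after the prompt. Its \emph{accuracy} is the probability that the last one is $w(x)$, for independent uniform $w\in\F^L$ and $x\in X$. We call $L+1,\dots,L+T$ the \emph{working positions}.
\end{definition}

The direct format has $T=1$ and the step-by-step format has $T=L$. We place no condition on the first $T-1$ generated tokens.

Some families are easy to compose because they have few distinct compositions. The next definition excludes them. It asks that a random composition be hard to guess on a small random sample of inputs.

\begin{definition}[\textbf{Diversity}]
For independent uniform $x_1,\dots,x_{8L}\in X$, let
\[
\pi(\F)=\E_{x_1,\dots,x_{8L}}\ \max_{y_1,\dots,y_{8L}}\ \Pr_w\big[w(x_i)=y_i\text{ for all }i\big].
\]
The family $\F$ is \emph{$\varepsilon$-diverse} if $\pi(\F)\le|\F|^{-(1-\varepsilon)L}$.
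\end{definition}

Our explicit example is the \emph{Horner family} $\F_{q,r}$, for a prime $q$ and an integer $r\ge1$. Its domain is $X=(\Z_q\setminus\{0\})^r\times\Z_q^r$, and it has one bijection
\[
f_a(u,v)=(u,\ uv+a)
\]
for each $a\in\Z_q^r$, with arithmetic done coordinatewise. Thus $\kappa=r\log q$. For $w=(f_{a_1},\dots,f_{a_L})$,
\begin{equation}\label{eq:horner}
w(u,v)=\Big(u,\ u^Lv+\sum_{j=1}^La_ju^{L-j}\Big).
\end{equation}

\section{Results}

We address four questions. Can layers and steps replace each other? What is the best rate of exchange? How far apart are the two prompt formats? What is the role of the number of heads?

\subsection{Trading layers for steps}

\begin{theorem}\label{thm:upper}
Let $\F$ be any family, let $kDT\ge L$, and let $p>\lceil\log k\rceil$. There is a one-head Transformer with $D$ layers, $T$ steps, precision $p$ and accuracy $1$ whose value dimension is
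\[
d=k\Big\lceil\frac{\kappa}{p-\lceil\log k\rceil}\Big\rceil .
\]
It uses softmax or linear attention, ReLU MLPs with one hidden layer, and embedding dimension $2d+\lceil\log|X|/p\rceil+L+T$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

If $kDT=L$ and $\log L\ll p\ll\kappa$, this construction has $DTdp=(1+o(1))L\kappa$. The working positions read each bit of the task tokens once.

\subsection{The tradeoff is optimal}

One could hope to do better by precomposing functions at the task positions, or by using $x$ to select the relevant information. The next theorem rules out both. Define
\[
p_0(L,\varepsilon)=\Big\lceil\frac2\varepsilon\log\frac{256L}{\varepsilon^2}\Big\rceil ,
\]
which is $O(\log L)$ for fixed $\varepsilon$.

\begin{theorem}[\textbf{Main theorem}]\label{thm:lower}
Let $0<\varepsilon<1/4$ and let $\F$ be $\varepsilon$-diverse. Consider a Transformer with $D$ layers, $T\le L$ steps, $H$ heads, value dimension $d$ and precision $p\ge p_0(L,\varepsilon)$. If
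\begin{align}
DTdp&\le(1-3\varepsilon)L\kappa,\label{eq:values}\\
DTHp&\le\frac{\varepsilon^2\kappa}{1024L^2},\label{eq:heads}
\end{align}
then its accuracy is at most $|\F|^{-\varepsilon^2/128}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

A model of lower precision is covered by taking $p=p_0$. Diversity holds both for typical families and for the explicit one.

\begin{proposition}\label{prop:diverse}
\emph{(a)} Let $|X|\ge m\ge\max\{(144L^3)^2,2^{1/\varepsilon}\}$. A list of $m$ independent uniform bijections of $X$ is $\varepsilon$-diverse with probability at least $1-m^{-L}$.
\emph{(b)} The Horner family is $\varepsilon$-diverse whenever $q^\varepsilon\ge2L$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:diverse}.\end{proof}

\subsection{Separating the two prompt formats}

We first consider layers with room for about $c$ task tokens.

\begin{corollary}\label{cor:exact}
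Let $0<\varepsilon<1/4$, $p\ge p_0(L,\varepsilon)$ and $c\ge1$. Let $\F$ be $\varepsilon$-diverse with $\kappa\ge1024L^3Hp/\varepsilon^2$. A Transformer with $H$ heads, precision $p$, $dp\le(1+\varepsilon)c\kappa$ and accuracy above $|\F|^{-\varepsilon^2/128}$ must have
\[
DT>(1-4\varepsilon)L/c .
\]
For $c=1$ and $\varepsilon=1/(4L)$, such a Transformer exists if and only if $DT\ge L$.
\end{corollary}
\begin{proof}
Suppose $DT\le(1-4\varepsilon)L/c$. Then $T\le DT\le L$, so \eqref{eq:heads} holds. Condition \eqref{eq:values} follows from $(1-4\varepsilon)(1+\varepsilon)\le1-3\varepsilon$. This contradicts Theorem~\ref{thm:lower}. In the special case the bound reads $DT>L-1$. Conversely, Theorem~\ref{thm:upper} with $k=1$ has $dp\le\kappa+p\le(1+\varepsilon)\kappa$.
\end{proof}

\textbf{For almost every sufficiently large family of bijections with $|X|\ge|\F|$, a model that carries one task token per layer needs exactly $L$ layers in the direct format.} No increase in MLP width changes this.

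A random family needs large lookup tables. The Horner family gives a separation in which the step-by-step model is small. Its tokens are supplied and produced as vectors of symbols from $\Z_q$.

\begin{corollary}\label{cor:poly}
For every $L\ge2$ there are $r=O(L^3)$, $p=O(\log L)$ and a prime $q\le2^p$ such that the following hold for $\F_{q,r}$.
\begin{enumerate}
\item[(a)] Whenever $DT=L$, a one-head softmax Transformer with $D$ layers, $T$ steps, precision $p$, embedding dimension at most $5r$ and MLP width $\mathrm{poly}(L)$ has accuracy $1$.
\item[(b)] Whenever $DT\le L/10$, every one-head Transformer with $D$ layers, $T$ steps, precision $p$ and value dimension at most $5r$ has accuracy at most $2^{-L^3}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\varepsilon=1/8$, $p=p_0(L,\varepsilon)$, $r=2^{17}L^3$, and a prime $q\in(2^{p-1},2^p]$. Then $q^\varepsilon\ge2L$, $\kappa\ge rp/2=1024L^3p/\varepsilon^2$, and $rp\le(1+\varepsilon)\kappa$. Part~(b) is Corollary~\ref{cor:exact} with $c=5$.

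For (a), use the construction of Appendix~\ref{app:upper} with $k=1$ and one coordinate per symbol. The embedding dimension is $4r+L+T\le5r$. The MLP acts separately on the $r$ triples of corresponding coordinates of $a,u,v$. Each triple has at most $q^3$ values, so $rq^3$ hidden units suffice.
\end{proof}

\subsection{The role of the number of heads}

Condition \eqref{eq:heads} cannot be deleted from Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:heads}
The direct format for $\F_{q,r}$ is solved by one layer of linear attention with $r$ heads, value dimension $r$ and precision $\lceil\log(Lq^2)\rceil$.
\end{proposition}
\begin{proof}
Head $h$ has value $a_{j,h}\in\{0,\dots,q-1\}$ at task position $j$, and its key is the one-hot vector of $j$. The embedding of $(u,v)$ supplies the query $(u_h^{L-j}\bmod q)_{j\le L}$. The data position has key zero. The head outputs a nonnegative integer below $Lq^2$ that is congruent to $\sum_ja_{j,h}u_h^{L-j}$ modulo $q$. The MLP then evaluates \eqref{eq:horner}.
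\end{proof}

\section{Conclusion}

For large diverse families and few heads, the cost of composing $L$ functions is governed by the product of layers, generated tokens and bits per attention layer. The threshold for this product is $L\log|\F|$. This proves the linear gap conjectured by \citet{ramesh} for models whose MLPs have any width and whose attention layers carry $O(\log|\F|)$ bits.

The result has two limits. The linear bound requires task tokens of at least order $L^3Hp$ bits, so it says nothing about a fixed vocabulary as $L$ grows. It also leaves open the case of many narrow heads. These defeat the bound for the Horner family, and we do not know whether they help for random bijections.

\begin{thebibliography}{99}\small
\bibitem[Amiri et~al.(2025)]{amiri} A.~Amiri, X.~Huang, M.~Rofin and M.~Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. ICML, 2025.
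\bibitem[Barcel\'o et~al.(2025)]{barcelo} P.~Barcel\'o, A.~Kozachinskiy and T.~Steifer. Ehrenfeucht--Haussler rank and chain of thought. ICML, 2025.
\bibitem[Chen et~al.(2024)]{chen} L.~Chen, B.~Peng and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem[Cover(1965)]{cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, 1965.
\bibitem[Kozachinskiy et~al.(2026)]{kozachinskiy} A.~Kozachinskiy, V.~Opazo and F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
\bibitem[Li et~al.(2024)]{li} Z.~Li, H.~Liu, D.~Zhou and T.~Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.
\bibitem[Liu et~al.(2022)]{liu} B.~Liu, J.~T. Ash, S.~Goel, A.~Krishnamurthy and C.~Zhang. Transformers learn shortcuts to automata. arXiv:2210.10749, 2022.
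\bibitem[Merrill and Sabharwal(2022)]{merrill} W.~Merrill and A.~Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. arXiv:2207.00729, 2022.
\bibitem[Miltersen(1995)]{miltersen} P.~B. Miltersen. On the cell probe complexity of polynomial evaluation. \emph{Theoretical Computer Science} 143, 1995.
\bibitem[Miltersen et~al.(1998)]{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences} 57, 1998.
\bibitem[Peng et~al.(2024)]{peng} B.~Peng, S.~Narayanan and C.~Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164, 2024.
\bibitem[Ramesh et~al.(2023)]{ramesh} R.~Ramesh, E.~S. Lubana, M.~Khona, R.~P. Dick and H.~Tanaka. Compositional capabilities of autoregressive Transformers: a study on synthetic, interpretable tasks. arXiv:2311.12997, 2023.
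\bibitem[Ravfogel et~al.(2026)]{ravfogel} S.~Ravfogel, G.~Yehudai, J.~Bruna and A.~Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
\bibitem[Sanford et~al.(2023)]{sanford23} C.~Sanford, D.~Hsu and M.~Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
\bibitem[Sanford et~al.(2024)]{sanford24} C.~Sanford, D.~Hsu and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.
\bibitem[Zubi\'c et~al.(2026)]{zubic} N.~Zubi\'c, Q.~Li, Y.~Wang and D.~Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
\end{thebibliography}

\appendix
\section{Analysis of the Tradeoff}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Step 1: Embedding the prompt.}
Take $\N=\{0,\dots,2^p-1\}$, with rounding to the nearest element. Split $1,\dots,L$ into consecutive groups $I_1,\dots,I_{DT}$ of size at most $k$, some possibly empty. Encode each function by $d/k$ digits of $p-\lceil\log k\rceil$ bits.

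The residual stream has four registers: a one-hot position vector of length $L+T$, a \emph{source} register and a \emph{fetch} register of length $d$ each, and a \emph{data} register. A data token is embedded by its digits in the data register. The source register has $k$ slots. If $j$ is the $s$-th member of its group $I$, then slot $s$ at position $j$ holds the digits of $f_j$ multiplied by $|I|$. These products lie in $\N$. All remaining entries are zero.

\paragraph{Step 2: Computing the attention layer.}
The value is the source register, and the head output is added to the fetch register. Positions are one-hot, so a bilinear form can prescribe any table of scores. In layer $\ell$, position $L+t$ attends to $I=I_{(t-1)D+\ell}$. For linear attention, use weight $1/|I|$ on $I$ and zero elsewhere. For softmax, use score $\Lambda$ on $I$ and zero elsewhere. For large $\Lambda$, each entry of the weighted sum differs from the average over $I$ by less than $1/2$, and rounding recovers that average. In both cases the fetch register receives the codes of the functions in $I$, in order. If $I$ is empty, the fetched vector is ignored.

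\paragraph{Step 3: Computing the MLP layer.}
At a working position, the MLP applies the fetched functions to the data register and clears the fetch register. This prescribes its output on a finite set $S$ of vectors. To realize it, choose a linear functional that is injective on $S$ and interpolate piecewise linearly along it. This takes $|S|$ ReLU units. The position coordinates sum to $1$ and supply the biases.

The MLP writes only to the fetch and data registers, so its behavior at task positions does not affect later attention. After $D$ layers the model emits the point in the data register. By induction, the $t$-th generated token is the image of $x$ under the functions in $I_1,\dots,I_{tD}$. The last one is $w(x)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We turn the Transformer into a short message that depends only on $w$ and helps to predict $w(x)$. Diversity then limits how good the prediction can be. Let $\gamma$ be the accuracy. By causality, all values at the task positions depend only on $w$.

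\paragraph{Step 1: Freezing the attention weights.}
Let $i$ be a working position, so $2\le i\le2L$. Call $\alpha,\alpha'\in\R^i$ equivalent if $\rd\langle\alpha,v\rangle=\rd\langle\alpha',v\rangle$ for every $v\in\N^i$. The level sets of $\rd$ are intervals with at most $2^p-1$ finite endpoints in total. The class of $\alpha$ is therefore determined by the signs of $\langle\alpha,v\rangle-\theta$, where $v\in\N^i$ and $\theta$ is an endpoint. These are $Q\le2^{pi}(2^p-1)$ affine functions of $\alpha$.

Let $\phi(Q,i)$ be the largest number of sign vectors in $\{-,0,+\}^Q$ realized by $Q$ affine functions on $\R^i$. Adding one function at a time gives the standard recursion $\phi(Q,i)\le\phi(Q-1,i)+2\phi(Q-1,i-1)$. Hence the number of classes is at most
\[
\sum_{j\le i}2^j\binom Qj\le(2Q+1)^i\le2^{2pi^2}\le2^{8pL^2}.
\]
Fix a representative of each class.

A \emph{schedule} assigns a representative to every head, in every layer, at every working position. By \eqref{eq:heads}, the number of schedules is at most $2^{8pL^2DTH}\le2^{\varepsilon^2\kappa/128}$. To run the model under a schedule, process the task positions as usual and use the scheduled weights at the working positions.

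For each $(w,x)$, some schedule reproduces the original computation: replace each weight vector that occurs by its representative, which changes no head output. So some fixed schedule has accuracy $\gamma_0$ with
\begin{equation}\label{eq:freeze}
\gamma\le2^{\varepsilon^2\kappa/128}\gamma_0 .
\end{equation}
From now on we consider only the computation under this schedule, and call it the \emph{frozen run}.

List the scalar head outputs at the working positions in order of evaluation as $y_1,\dots,y_R$, where $R\le DTd$. Splitting each attention sum at position $L$ gives
\begin{equation}\label{eq:split}
y_k=\rd\big(U_k(w)+z_k(x,y_1,\dots,y_{k-1})\big).
\end{equation}
Here $U_k(w)\in\R$ is the contribution of the task positions. The contribution $z_k$ of the working positions has the stated form because their tokens and states are determined by $x$ and the earlier outputs. For the same reason, the answer is a function of $(x,y_1,\dots,y_R)$.

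\paragraph{Step 2: Compressing the task tokens.}
The numbers $U_k(w)$ may contain many more than $p$ bits, so we record only their quantiles. Set
\[
\rho=64L/\varepsilon^2,\qquad J=\big\lceil\rho\,2^{(1+\varepsilon)p}\big\rceil .
\]
The support of any finitely supported real random variable $U$ can be split into at most $2J$ consecutive parts, each of which is a single point or has probability at most $1/J$. Indeed, for $1\le j\le J$ let $\theta_j$ be the least $u$ with $\Pr[U\le u]\ge j/J$, and let $\theta_0=-\infty$. Take the points $\theta_j$ and the portions of the support in the open intervals $(\theta_{j-1},\theta_j)$.

Define a message $\tau(w)=(\tau_1,\dots,\tau_R)$ inductively. Apply this splitting to the conditional law of $U_k(w)$ given $\tau_1,\dots,\tau_{k-1}$, and let $\tau_k$ be the index of the part containing $U_k(w)$. Call that part $P_k$. It is determined by $\tau_1,\dots,\tau_k$.

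Since $p\ge p_0$, we have $4\rho\le2^{\varepsilon p/2}$, so $2J\le2^{(1+3\varepsilon/2)p}$. By \eqref{eq:values}, the number $M$ of possible messages satisfies
\begin{equation}\label{eq:messages}
M\le(2J)^R\le2^{(1+3\varepsilon/2)(1-3\varepsilon)L\kappa}\le2^{(1-3\varepsilon/2)L\kappa}.
\end{equation}

\paragraph{Step 3: Replaying the run from the message.}
A randomized decoder receives $\tau(w)$ and $x$. Having chosen $\hat y_1,\dots,\hat y_{k-1}$, it forms the set
\[
Y_k=\big\{\rd\big(u+z_k(x,\hat y_1,\dots,\hat y_{k-1})\big):u\in P_k\big\}
\]
and chooses $\hat y_k$ uniformly from it. At the end it outputs the answer determined by $(x,\hat y_1,\dots,\hat y_R)$. Let $\hat C=\prod_k|Y_k|$.

By \eqref{eq:split}, if all earlier choices match the frozen run, then $y_k\in Y_k$. Let $C(w,x)$ be the value of $\hat C$ when every choice matches. For fixed $(w,x)$, this happens with probability exactly $1/C(w,x)$. Let $S$ be the event that the frozen run is correct, and let $\beta$ be the probability that the decoder outputs $w(x)$. Then
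\begin{equation}\label{eq:replay}
\beta\ge\E[\mathbf 1_S/C],\qquad \E[C^\varepsilon]\le\E[\hat C^{1+\varepsilon}].
\end{equation}

\paragraph{Step 4: Bounding the cost of guessing.}
Condition on $x$, on $\tau_1,\dots,\tau_{k-1}$, and on $\hat y_1,\dots,\hat y_{k-1}$. This fixes $Y_1,\dots,Y_{k-1}$ and the offset $z_k$. The input $x$ is independent of $w$, and the choices so far depend on $w$ only through $\tau_1,\dots,\tau_{k-1}$. The conditional law of $U_k(w)$ is therefore exactly the one that was split in Step~2.

For each part $P$, let $c(P)$ be the number of values taken by $u\mapsto\rd(u+z_k)$ on $P$. The parts are consecutive and $\rd$ is nondecreasing, so
\[
\sum_P\big(c(P)-1\big)\le2^p-1 .
\]
By convexity, for $1\le c\le2^p$,
\[
c^{1+\varepsilon}-1\le(c-1)\,\frac{2^{(1+\varepsilon)p}-1}{2^p-1}.
\]
A part with $c(P)>1$ is not a single point, so it has probability at most $1/J$. Together these facts bound the conditional expectation of $|Y_k|^{1+\varepsilon}$ by $1+2^{(1+\varepsilon)p}/J\le1+1/\rho$.

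Apply this bound for $k=R,R-1,\dots,1$. Using \eqref{eq:replay} and $R\le L\kappa$, we obtain
\begin{equation}\label{eq:moment}
\E[C^\varepsilon]\le(1+1/\rho)^R\le2^{2R/\rho}\le2^{\varepsilon^2\kappa/32}.
\end{equation}

\paragraph{Step 5: Applying diversity.}
Fix the decoder's randomness to obtain a function $g$ with $\Pr[g(\tau(w),x)=w(x)]\ge\beta$. Draw independent uniform points $x_1,\dots,x_{8L}$. Jensen's inequality over $w$, followed by a union bound over the possible messages $\mu$, gives
\begin{align*}
\beta^{8L}&\le\Pr\big[g(\tau(w),x_i)=w(x_i)\text{ for all }i\big]\\
&\le\sum_\mu\E_{x_1,\dots,x_{8L}}\Pr_w\big[w(x_i)=g(\mu,x_i)\text{ for all }i\big]
\le M\,\pi(\F).
\end{align*}
By \eqref{eq:messages} and diversity, $M\pi(\F)\le2^{-\varepsilon L\kappa/2}$. Hence $\beta\le2^{-\varepsilon\kappa/16}$.

Finally, write $\mathbf 1_S=(\mathbf 1_S/C)^{\varepsilon/(1+\varepsilon)}(C^\varepsilon)^{1/(1+\varepsilon)}$. H\"older's inequality, \eqref{eq:replay} and \eqref{eq:moment} give
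\[
\gamma_0=\E[\mathbf 1_S]\le\big(\beta^\varepsilon\,\E[C^\varepsilon]\big)^{1/(1+\varepsilon)}
\le\big(2^{-\varepsilon^2\kappa/32}\big)^{1/(1+\varepsilon)}\le2^{-\varepsilon^2\kappa/64}.
\]
By \eqref{eq:freeze}, $\gamma\le2^{-\varepsilon^2\kappa/128}$.\qed

\subsection{Proof of Proposition~\ref{prop:diverse}}\label{app:diverse}

\paragraph{Step 1: Random bijections.}
Let $N=|X|$, and fix two distinct sequences $w,w'$ of $L$ task tokens. Reveal the bijections only as needed, in $8L$ rounds. In round $i$, draw $x_i$ and follow both sequences from it, following their common prefix only once. A round makes at most $2L+1\le3L$ random draws, so at most $V=24L^2$ points are ever seen. Each draw is uniform on at least $N-V\ge N/2$ points. It hits a previously seen point with conditional probability at most $2V/N$.

If no draw in round $i$ hits a previously seen point, the two trajectories separate at the first differing token and never meet again. So, conditionally on earlier rounds, $w(x_i)=w'(x_i)$ has probability at most $3L\cdot2V/N=144L^3/N\le N^{-1/2}$. The two sequences agree on all $8L$ points with probability at most $N^{-4L}\le m^{-4L}$.

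Call the sample \emph{bad} if some two distinct sequences agree on all its points. A union bound over at most $m^{2L}$ pairs shows that this has probability at most $m^{-2L}$ over the family and the sample. By Markov's inequality, with probability at least $1-m^{-L}$ over the family, at most an $m^{-L}$ fraction of samples is bad. On any other sample, each list of outputs arises from at most one $w$. Thus $\pi(\F)\le2m^{-L}\le m^{-(1-\varepsilon)L}$.

\paragraph{Step 2: The Horner family.}
Use only the first $L$ sample points, and let $n_h\le L$ be the number of distinct values of the coordinate $u_h$ among them. For uniform $w$, the sums in \eqref{eq:horner} are $r$ independent uniform polynomials of degree below $L$. The values of such a polynomial at $n_h$ distinct points are independent and uniform. So every list of outputs has probability at most $\prod_hq^{-n_h}$.

The numbers $n_h$ are independent. To bound $\E[q^{-n_h}]$, reveal the $L$ values of $u_h$ in turn. The $i$-th contributes a factor $1/q$ if it is new and a factor $1$ otherwise. Its conditional expected factor is at most $1/q+(i-1)/(q-1)\le2L/q$. When $q^\varepsilon\ge2L$, we conclude that
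\[
\pi(\F_{q,r})\le(2L/q)^{rL}\le q^{-(1-\varepsilon)rL}=|\F_{q,r}|^{-(1-\varepsilon)L}.
\]
\qed

\end{document}
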